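# THE NUMBER OF LINEAR PROBLEMS NEEDED FOR CONVEX MAXIMIZATION OVER ZONOIDS AND REACHABLE SETS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the maximization of a convex function over a compact set $D\subset\mathbb R^n$ that is accessible only through linear maximization. General sets require exponentially many linear problems. We assume that the convex hull of $D$ is a limit of Minkowski sums of sets of dimension at most $r$, as holds for the reachable set of a linear system with $r$ inputs. For a strongly convex, possibly nonsmooth objective, we give a randomized method that reaches normalized accuracy $\delta$ with $\exp(O(\sqrt{nr/\delta}))$ linear problems. For fixed $r$ and small $\delta\ge1/n$, the smallest preassigned family of linear problems that determines the optimal value to this accuracy has size $\exp(\Theta(\sqrt{n/\delta}))$. For adaptive methods and small $\delta$, a subexponential number suffices exactly when $r=o(\delta n)$. For fixed $r$ and fixed accuracy, the whole convex hull can also be recovered from subexponentially many linear problems. Only linear problems are counted; the remaining computation may take exponential time.

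**Keywords and phrases.** Global optimization, optimal control, simple set, zonoid, oracle complexity.

2020 Mathematics Subject Classification. Primary 90C26; Secondary 90C60, 52A21, 93B03.

**1. Introduction.** Enkhbat [9, 10] gave a global method for maximizing a convex function over a *simple* set, that is, a compact set on which linear functions are easy to maximize. In [10] it is applied to the terminal functional of a linear control system. The method rests on Strekalovsky's optimality condition [18], which attaches linear problems to every point of a level surface. In computations this surface has to be replaced by a finite set, such as the resolving sets of [19]. We ask how many linear problems are really needed.

For general simple sets the number is exponential in $n$. If fewer than $e^{n/8}$ linear problems are solved over the ball of radius $1/2$, then some unit vector can be added to the ball without changing any answer. See [2] for lower bounds that allow randomization. The ball is itself a reachable set. So even for control problems, this example defeats every stopping rule that bounds the objective over the polyhedron formed by the computed supporting half-spaces.

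We show that far fewer linear problems suffice for limits of sums of $r$-dimensional sets. The case $r=1$ is that of zonoids, and it covers any number of box-constrained inputs. In (i)–(iii) below the objective is strongly convex, $\delta$ is the normalized accuracy of Section 2, and $C,c,\delta_0$ are positive absolute constants.

(i) A randomized method needs at most $\exp(C\sqrt{nr/\delta})$ linear problems, and only the last one is chosen adaptively (Theorem 4.2).

(ii) For fixed $r$ and $1/n\le\delta\le\delta_0$, the smallest preassigned family that determines the optimal value has size $\exp(\Theta(\sqrt{n/\delta}))$ (Theorem 5.2).

(iii) For $r/n\le\delta\le\delta_0$, every adaptive randomized method needs $\exp(c(r+\log(\delta n/r))/\delta)$ linear problems (Theorem 6.1). Exponential complexity thus begins at $\delta$ of order $r/n$.

(iv) A randomized adaptive method recovers the support function, to within $\varepsilon$ times the width in every direction, from $\exp(Cr^{1/3}(n\log(n+1)/\varepsilon)^{2/3})$ linear problems (Theorem 7.2). This applies to arbitrary convex objectives.

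For zonotopes with known generators, Nesterov [15] approximates the maximum of a convex quadratic form within the factor $2/\pi$. Eisenbrand et al. [8] obtain the optimal polynomial-time factor for a gauge given by an oracle. There the set is known and the objective is hidden, which is the reverse of our setting. The query algorithm of [5] has a cost that grows with the number of generators, and a reachable set may have infinitely many. Recovery of zonoids in fixed dimension is studied in [1, 11].

Closest to our method is [12], where polynomials of degree $O(1/\eta)$ and weight $2^{O(1/\eta)}$ are used to learn ridge functions with average error $\eta$. For $r=1$ this suggests the exponent $\sqrt n$. We know of no earlier bound $e^{o(n)}$ at arbitrary fixed accuracy, even for the Euclidean radius of a zonoid.

Section 2 states the problem and a dual optimality condition. Sections 3 and 4 contain the method. Sections 5 and 6 treat preassigned families and adaptive lower bounds. Section 7 deals with recovery of the set, and Section 8 with the control problem.

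**2. Global optimality condition.** Our problem is

$$f(x)\to\max,\quad x\in D\subset\mathbb R^n,\tag{2.1}$$

with $f:\mathbb R^n\to\mathbb R$ a known convex function and $D$ an unknown nonempty compact set. Its value is denoted by $\operatorname{opt}(D)$. A *call* at $y\ne0$ returns a point $x(y)\in D$ at which

$$h(y)=h_D(y)=\max_{x\in D}\langle y,x\rangle$$

is attained. Calls are exact, and they are the only cost that we count.

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the unit ball, $\omega_d$ for the volume of the unit ball of $\mathbb R^d$, and $g$ for a standard Gaussian vector. The constants $C,c>0$ are absolute and may change from line to line.

**DEFINITION 2.1.** Let $1\le r\le n$. The set $D$ has *order* $r$ if $\operatorname{conv}D$ is a Hausdorff limit of finite Minkowski sums of compact convex sets of dimension at most $r$.

This property is preserved by affine maps. It holds if $h=\int h_{K_t}\,dt$ for a measurable, integrably bounded family of compact sets $K_t$ of affine dimension at most $r$, by approximation with simple functions. Comparing any compact set $K$ with its longest chord gives

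$$\operatorname{diam}K\le\sqrt{2\pi}\;\mathbb E\,h_K(g).\tag{2.2}$$

**DEFINITION 2.2.** The pair $(f,D)$ is *normalized* if

(a) $f-\frac12|\cdot|^2$ is convex;

(b) $\partial f(x)\subset\mathbb B$ for all $x\in D$.

A *$\delta$-solution* is then a point $x\in D$ with $f(x)\ge\operatorname{opt}(D)-\delta$.

The basic example is $f=\frac12|\cdot|^2$ with $D\subset\mathbb B$. If $f$ is $\mu$-strongly convex and its subgradients on $D$ have norm at most $L$, then the function $(\mu/L^2)f(Lx/\mu)$ and the set $(\mu/L)D$ form a normalized pair. Accuracy $\delta$ corresponds to the error $\delta L^2/\mu$ in the original units. For a normalized pair, strong monotonicity of $\partial f$ gives $\operatorname{diam}D\le2$, and so $f$ varies by at most $2$ on $D$.

We use the optimality condition in the dual form due to Toland [20]. Here $f^*$ is the convex conjugate of $f$.

**LEMMA 2.3.** *We have $h(y)-f^*(y)\le f(x(y))$ and $\max_y(h(y)-f^*(y))=\operatorname{opt}(D)$. If $(f,D)$ is normalized, there is $y^*\in\mathbb B$ such that*

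$$h(y)-f^*(y)\ge\operatorname{opt}(D)-\tfrac12|y-y^*|^2\quad\text{for all }y.\tag{2.3}$$

**PROOF.** The first inequality is Fenchel's. Let $x^*$ solve (2.1) and let $y^*\in\partial f(x^*)$. Then $\langle x^*,y^*\rangle-f^*(y^*)=\operatorname{opt}(D)$, which gives the equality. Under (a), $\nabla f^*$ is 1-Lipschitz and $\nabla f^*(y^*)=x^*$. Thus $f^*(y)\le f^*(y^*)+\langle x^*,y-y^*\rangle+\frac12|y-y^*|^2$. Together with $h(y)\ge\langle x^*,y\rangle$, this gives (2.3). $\square$

**3. Construction of a method.** Averages of $h$ over wide Gaussians can be estimated at every point of $\mathbb B$ from one sample, but they approximate $h$ poorly. The next theorem shows that, for sets of small order, a signed combination of wide averages acts like a much narrower positive one.

**THEOREM 3.1.** *Let $r,m\ge1$ be integers and put $k=(r+1)m$. There are real numbers $a_1,\dots,a_k$ and a random variable $\xi\ge0$, independent of $g$, with*

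$$\sum_j a_j=1,\qquad\sum_j|a_j|\le9^k,\qquad\mathbb E\,\xi^2\le\frac{32}{rm^2},\tag{3.1}$$

*such that for every $n\ge r$, every set of order $r$ in $\mathbb R^n$, and all $y\in\mathbb R^n$, $\rho>0$,*

$$h(y)\le\sum_{j=1}^ka_j\,\mathbb E\,h\Big(y+\frac{\rho g}{\sqrt{2j}}\Big)\le\mathbb E\,h(y+\rho\xi g).\tag{3.2}$$

**PROOF.** We use a kernel of Jackson type. Let $U_{m-1}$ be the Chebyshev polynomial of the second kind. Put $p=r+1$ and

$$P(u)=\Big(\frac{u\,U_{m-1}(\sqrt u)^2}{m^2}\Big)^p=\sum_{j=p}^kc_ju^j.$$

By the three-term recurrence, the absolute values of the coefficients of $U_{m-1}$ sum to at most $3^{m-1}$. Hence $\sum|c_j|\le(9^{m-1}/m^2)^p$.

For $z\in\mathbb R^r$ write $u=e^{-|z|^2}=\cos^2\theta$ with $0\le\theta<\pi/2$. Then

$$P(u)^{1/p}=u\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^2\le\frac{u}{m^2(1-u)}\le\frac1{m^2|z|^2}.\tag{3.3}$$

Since $\cos\theta\le e^{-\theta^2/2}$, we have $\theta\le|z|$. For $|z|\le1/m$ this gives $P(u)^{1/p}\ge e^{-1}\sin^21>1/4$. Therefore

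$$Z=\int_{\mathbb R^r}P(e^{-|z|^2})\,dz\ge4^{-p}\omega_rm^{-r}.$$

Let $\zeta$ be a random vector in $\mathbb R^r$ with density $P(e^{-|z|^2})/Z$. By (3.3),

$$\mathbb E|\zeta|^2\le\frac{16}{m^2}+\frac1Z\int_{|z|>4/m}\frac{|z|^2\,dz}{(m|z|)^{2p}}=\frac{16}{m^2}+\frac{\omega_r4^{-r}m^{-r-2}}Z\le\frac{20}{m^2}.$$

This density is the linear combination of the densities of $N(0,I/(2j))$ with coefficients $a_j=c_j(\pi/j)^{r/2}/Z$, where $a_j=0$ for $j<p$. Hence $\sum a_j=1$. For $j\ge p$ we have $(\pi/j)^{r/2}\le(4/r)^{r/2}\le\omega_r$, and so

$$\sum|a_j|\le(9^{m-1}/m^2)^p\,4^pm^r\le9^k.$$

Let $g_r$ be standard Gaussian in $\mathbb R^r$, and let $\xi$ have the law of $|\zeta|/\mathbb E|g_r|$. Since $\mathbb E|g_r|\ge\sqrt{2r/\pi}$, we obtain (3.1).

The inequalities (3.2) are preserved by translations, Minkowski sums and Hausdorff limits. It is therefore enough to prove them for a set contained in a subspace, which we identify with $\mathbb R^r$. Then $h$ depends only on the projection of its argument onto that subspace, and the middle term of (3.2) equals $\mathbb E\,h(y+\rho\zeta)$. Jensen's inequality gives the left inequality. By rotation invariance, $\zeta$ has the law of $\mathbb E\big[\xi g_r\,\big|\,\xi,\,g_r/|g_r|\big]$. The conditional Jensen inequality gives the right one. $\square$

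Write $SH(y)=\sum_ja_j\,\mathbb E\,H(y+g/\sqrt{2j})$. We estimate this by importance sampling. Fix $0<\eta\le1$ and independent copies $g_1,\dots,g_N$ of $g$. Put

$$z_{ij}=\frac{g_i}{\sqrt{2j}},\qquad\Lambda_{ij}=e^{2j\langle z_{ij},y\rangle-j|y|^2},\qquad\Gamma=\frac{10n(81e^2)^k}\eta,$$

$$\widetilde SH(y)=\frac1N\sum_{i,j}a_jH(z_{ij})\,\Lambda_{ij}\,\mathbf 1\{|z_{ij}|\Lambda_{ij}\le9^{-k}\Gamma\}.\tag{3.4}$$

The estimate is linear in $H$, and its nodes depend neither on $H$ nor on $y$.

**LEMMA 3.2.** *Let $H$ be continuous with $|H(z)|\le|z|$, and let $y\in\mathbb B$. Then $|SH(y)|\le\Gamma$, $|\widetilde SH(y)|\le\Gamma$, and*

$$\mathbb P\big(|\widetilde SH(y)-SH(y)|>\eta\big)\le2\exp\big(-N\eta^2/(8\Gamma^2)\big).$$

**PROOF.** The first two bounds follow from (3.1). The factor $\Lambda_{ij}$ is the ratio of the densities of $N(y,I/(2j))$ and $N(0,I/(2j))$ at $z_{ij}$. So (3.4) would be unbiased without the indicator. Completing the square gives

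$$\mathbb E\,|z_{ij}|^2\Lambda_{ij}^2=e^{2j|y|^2}\Big(4|y|^2+\frac n{2j}\Big)\le5ne^{2k}.$$

Hence the indicator causes a bias of at most $9^k\cdot5ne^{2k}/(9^{-k}\Gamma)=\eta/2$. Finally, (3.4) is a mean of $N$ independent variables bounded by $\Gamma$, and Hoeffding's inequality applies. $\square$

**4. Complexity of the algorithm.** Let $(f,D)$ be normalized, let $D$ have order $r$, and let $0<\delta\le1$.

**ALGORITHM 4.1**

**STEP 1.** Put $m=\lceil8\sqrt{n/(r\delta)}\,\rceil$. Choose a $\sqrt{\delta/2}$-net $\mathcal N\subset\mathbb B$ with at most $(4/\sqrt\delta)^n$ points. Obtain a point $x^0\in D$ by one call.

**STEP 2.** Put $\eta=\delta/16$ and $N=\lceil8\Gamma^2\eta^{-2}\log(16|\mathcal N|/\delta)\rceil$. Make calls at $g_1,\dots,g_N$. By homogeneity, this gives all the values $h(z_{ij})$.

**STEP 3.** Put $s(y)=\langle x^0,y\rangle+\widetilde S(h-\langle x^0,\cdot\rangle)(y)$. Find the maximum $V$ of $s-f^*$ on $\mathcal N$ and a maximizer $\hat y$.

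**STEP 4.** Draw fresh $\xi$ and $g$, and return $\hat x=x(\hat y+\xi g)$.

**THEOREM 4.2.** *Under these assumptions, Algorithm 4.1 makes at most $\exp(C\sqrt{nr/\delta})$ calls and returns $\hat x\in D$ with*

$$\mathbb E f(\hat x)\ge\operatorname{opt}(D)-\delta.$$

*With probability at least $1-\delta/8$ we also have $|V-\operatorname{opt}(D)|\le3\delta/8$.*

**PROOF.** We have $\sqrt{n/\delta}\le k\le18\sqrt{nr/\delta}$. Factors polynomial in $n/\delta$ are at most $e^{Ck}$, so $N+2\le e^{Ck}$.

Since $\operatorname{diam}D\le2$, Lemma 3.2 applies to $H=\frac12(h-\langle x^0,\cdot\rangle)$. The operator $S$ fixes linear functions. Thus, with probability at least $1-\delta/8$,

$$|s(y)-Sh(y)|\le\delta/8\quad\text{for all }y\in\mathcal N.\tag{4.1}$$

By (3.1) and the Lipschitz property of $\nabla f^*$,

$$\mathbb E f^*(y+\xi g)\le f^*(y)+\tfrac n2\,\mathbb E\,\xi^2\le f^*(y)+\delta/4.$$

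Now (3.2) and Lemma 2.3 give, for every $y$,

$$h(y)-f^*(y)\le Sh(y)-f^*(y)\le\mathbb E f\big(x(y+\xi g)\big)+\frac\delta4\le\operatorname{opt}(D)+\frac\delta4.\tag{4.2}$$

By (2.3), the left side is at least $\operatorname{opt}(D)-\delta/4$ at some point of $\mathcal N$. Hence (4.1) implies $|V-\operatorname{opt}(D)|\le3\delta/8$.

Apply (4.2) at $\hat y$. Given a sample for which (4.1) holds, the expectation of $f(\hat x)$ is at least $V-3\delta/8\ge\operatorname{opt}(D)-3\delta/4$. When (4.1) fails the loss is at most $2$, which adds at most $\delta/4$ to the expected loss. $\square$

Let $Q(n,r,\delta)$ be the least number of calls with which an adaptive randomized method finds a $\delta$-solution with probability at least $2/3$. The method must work for every normalized pair with $D$ of order $r$, whichever maximizers the calls return. Theorem 4.2 with accuracy $\delta/3$ and Markov's inequality give

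$$Q(n,r,\delta)\le\exp\big(C\sqrt{nr/\delta}\big).\tag{4.3}$$

**NOTE.** Step 3 makes no calls, but it searches an exponentially large net. We claim no subexponential running time. Even with known generators, maximizing $|x|^2$ over a zonotope includes the maximum cut problem.

**5. Preassigned families of linear problems.** We now look for one family of linear problems that serves all instances.

**DEFINITION 5.1.** A finite set $Y\subset\mathbb R^n\setminus\{0\}$ is *$(r,\delta)$-determining* if $|\operatorname{opt}(D)-\operatorname{opt}(D')|\le\delta$ whenever

(a) $(f,D)$ and $(f,D')$ are normalized and $D,D'$ have order $r$;

(b) for every $y\in Y$, the function $\langle y,\cdot\rangle$ has a common maximizer on $D$ and $D'$.

The least size of such a set is denoted by $Q_0(n,r,\delta)$.

**THEOREM 5.2.** *There is an absolute constant $\delta_0>0$ such that, for $1\le r\le n$ and $1/n\le\delta\le\delta_0$,*

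$$c\sqrt{n/\delta}\le\log Q_0(n,r,\delta)\le Cr^{3/2}\sqrt{n/\delta}.$$

*The lower bound already holds for zonoids and $f=\frac12|\cdot|^2$.*

The lower bound uses a signed measure that annihilates polynomials of low degree. Related arguments for approximate rank and for neural networks appear in [17, 6].

**PROOF. Upper bound.** Take $m,k,\mathcal N$ as in Algorithm 4.1, but put $\eta=\delta/(320\sqrt n)$ and $\tau=\eta/\Gamma$. Then $\log(1/\tau)\le Ck$.

Let $\mathcal K$ be the class of compact convex subsets of $\mathbb B$ of dimension at most $r$. Fix a $\tau$-net of $\mathbb B$ of size at most $(3/\tau)^n$. Every $K\in\mathcal K$ is within Hausdorff distance $2\tau$ of a subset of this net with at most $(3/\tau)^r$ points. The logarithm of the number of these subsets is at most $e^{Crk}$.

By Lemma 3.2 and a union bound, some sample of size $N\le e^{Crk}$ has error at most $\eta$ on $\mathcal N$ for the support functions of all these subsets. Linearity and the first two bounds of the lemma then give

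$$|(\widetilde S-S)h_K(y)|\le\eta+4\tau\Gamma=5\eta,\qquad K\in\mathcal K,\ y\in\mathcal N.$$

A finite sum $D$ of convex sets of dimension at most $r$ can be written as $x+\sum d_iK_i$, where $x\in D$, $K_i\in\mathcal K$, and the $d_i$ are the diameters of the summands. By (2.2),

$$\sum d_i\le\sqrt{2\pi}\,\mathbb E\,h(g)\le\sqrt{2\pi n}\operatorname{diam}D.$$

Singletons in $\mathbb B$ belong to $\mathcal K$. So for every $x^0\in D$, the function $s$ of Step 3 satisfies

$$|s-Sh|\le5\eta(1+\sqrt{2\pi n})\operatorname{diam}D\quad\text{on }\mathcal N.$$

This inequality passes to limits. Hence (4.1) holds for every normalized pair of order $r$. The number $V$ is computed from the answers at $Y=\{g_1,\dots,g_N\}$ alone, with $x^0=x(g_1)$, and it is within $3\delta/8$ of $\operatorname{opt}(D)$. Thus $Y$ is determining.

**Lower bound.** Let $Y$ have $q$ points, and let $\ell$ be an integer with $\sqrt n\le\ell\le n$. Since $n\ge1/\delta_0$, we may assume that $n$ is large.

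Let $J$ be the probability density on $[-\pi,\pi]$ proportional to $(\sin(\ell\theta/2)/\sin(\theta/2))^4$. This Jackson kernel has degree $2\ell-2$ and nonnegative coefficients $\hat J(i)=\int J(\theta)\cos i\theta\,d\theta$. It satisfies

$$\sum_{i\in\mathbb Z}\hat J(i)=2\pi J(0)\ge c\ell,\qquad\int|\theta|J(\theta)\,d\theta\le C/\ell.$$

Let $\psi$ be the image of the signed measure $-\cos(4\ell\theta)J(\theta)\,d\theta$ under $t=\frac12\sin(\theta/2)$. It is even and has total variation at most $1$. Since $t^2=(1-\cos\theta)/8$, it annihilates all polynomials of degree at most $4\ell$. From the expansion $|\sin(\theta/2)|=\frac2\pi-\frac4\pi\sum_{j\ge1}\frac{\cos j\theta}{4j^2-1}$ we get

$$\int|t|\,d\psi=\frac1\pi\sum_{j\ge1}\frac{\hat J(j-4\ell)}{4j^2-1}\ge\frac{2c_1}\ell,\qquad\int|t|\,d|\psi|\le\frac C\ell,\tag{5.1}$$

with an absolute constant $0<c_1\le1$.

For a unit vector $v$, let $\psi_v$ be the signed measure on the sphere obtained by putting $u=tv+\sqrt{1-t^2}\,e$, with $t$ distributed according to $\psi$ and $e$ uniform on the unit sphere of $v^\perp$. By the Funk–Hecke and Laplace formulas [13], the operator $\phi\mapsto(v\mapsto\int\phi\,d\psi_v)$ multiplies spherical harmonics of degree $j$ by $\int P_j\,d\psi$. Here

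$$P_j(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,e_1\big)^j$$

is a polynomial of degree $j$, and $e_1$ is a coordinate of a uniform point of $S^{n-2}$.

These multipliers vanish for $j\le4\ell$. For $j>4\ell$ and $|t|\le1/2$,

$$|P_j(t)|\le2^{-j/2}+\mathbb P(|e_1|>1/2)\le Ce^{-c\ell}.$$

So the operator has norm at most $Ce^{-c\ell}$ on $L_2$ of the sphere.

Let $\mathcal F$ be the span of the functions $u\mapsto u_i\operatorname{sign}\langle u,y\rangle$ on the sphere, where $1\le i\le n$ and $y\in Y$. Its dimension $d$ is at most $qn$. Choose points $u^1,\dots,u^d$ at which the evaluation determinant has at least half of its supremum in absolute value. By Cramer's rule, the basis with $\phi_i(u^j)=\delta_{ij}$ satisfies $\sup|\phi_i|\le2$. Averaging over $v$, we find $v$ with

$$\sum_i\Big|\int\phi_i\,d\psi_v\Big|\le Cqne^{-c\ell}.$$

If $q\le e^{c'\ell}$ with a small absolute $c'$, the right side is at most $\gamma=c_1/\ell$. Assume this.

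The measure

$$\sigma=\psi_v-\sum_i\Big(\int\phi_i\,d\psi_v\Big)\delta_{u^i}$$

annihilates $\mathcal F$. Let $\sigma_\pm$ be its positive and negative parts, and let $Z_\pm$ be the zonoids with support functions $h_\pm(y)=\int|\langle u,y\rangle|\,d\sigma_\pm$. For $y\in Y$, the points $\int u\operatorname{sign}\langle u,y\rangle\,d\sigma_\pm$ coincide, and they give a common maximizer.

By (5.1), $h_+(v)-h_-(v)\ge\gamma$ and $h_\pm(v)\le C/\ell$. For unit vectors $y\perp v$ we have $h_\pm(y)\le(n-1)^{-1/2}+\gamma\le3/\sqrt n$.

Add the segment $[-av,av]$, with $a=9/(n\gamma)$, to both zonoids. They still have common maximizers on $Y$. Their radii $R_\pm$ satisfy

$$R_+^2-R_-^2\ge(a+h_+(v))^2-(a+h_-(v))^2-\frac9n\ge\frac9n,\qquad R_\pm\le\frac{C\ell}n,$$

where the last bound uses $\ell\ge\sqrt n$. After scaling both sets into $\mathbb B$, the maxima of $\frac12|x|^2$ differ by at least $c_2n/\ell^2$, with an absolute $0<c_2\le1$.

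Take $\ell=\lfloor\sqrt{c_2n/(2\delta)}\rfloor$, which lies in $[\sqrt n,n]$ if $\delta_0$ is small. The difference then exceeds $\delta$, so $Y$ is not determining. $\square$

**6. A lower bound for adaptive methods.** We decrease $\delta_0$ if necessary.

**THEOREM 6.1.** *If $r/n\le\delta\le\delta_0$, then*

$$\log Q(n,r,\delta)\ge\frac c\delta\Big(r+\log\frac{\delta n}r\Big).$$

The proof hides a lattice along an unknown direction, an idea used for statistical problems in [7, 3]. Our calls are exact, so the direction has to be hidden exactly. We achieve this with a random matrix whose characteristic function has compact support.

**PROOF.** Put $d=\max(1,r-1)$ and $b=d+1$. We first work in dimension $1+jMb$, with positive integers $j,M$ to be chosen. Write vectors as $(y_0,y)$, where $y$ consists of $j$ groups, each made of $M$ blocks of length $b$. Let $\|y\|_*$ be $\sqrt j$ times the largest Euclidean norm of a block.

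*The hidden directions.* A cap of chordal radius $1/2$ on $S^{b-1}$ has measure at most $2^{-b}$. So there are $2^d$ unit vectors in $\mathbb R^b$ such that $|u\pm u'|\ge1/2$ for distinct $u,u'$. Let $\mathcal V$ consist of all vectors that have in each group exactly one nonzero block, equal to one of these unit vectors divided by $\sqrt j$. Then

$$|\mathcal V|=(M2^d)^j,\qquad|v|=\|v\|_*=1,\qquad\|v\pm v'\|_*\ge\tfrac12\quad(v\ne v').$$

Say that $y$ *sees* $v$ if $\|v-ty\|_*\le1/10$ for some real $t$. In that case $\|ty\|_*\in[0.9,1.1]$. If $y$ saw two distinct elements $v,v'$, then $\|v\pm v'\|_*\le0.4$ for one choice of sign. Hence each $y$ sees at most one element of $\mathcal V$. The nonzero vectors that do not see a given $v$ form a nonempty open cone.

*The random matrix.* On $d\times b$ matrices let $\Psi(W)$ be the multiple of $\chi(\|W\|_{\rm op})e^{-\|W\|_F^2/4}$ with unit $L_2$ norm. Here $\chi$ is 1-Lipschitz, takes values in $[0,1]$, equals $1$ on $[0,4\sqrt b]$, and vanishes beyond $5\sqrt b$.

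A standard Gaussian $d\times b$ matrix $G$ has $\mathbb E\|G\|_{\rm op}\le2\sqrt b$, so $\chi(\|G\|_{\rm op})=1$ with probability at least $1/2$. It follows that

$$\int|\nabla\Psi|^2\le2\,\mathbb E(1+\|G\|_F/2)^2\le3db.$$

The squared modulus of the unitary Fourier transform of $\Psi$ is a probability density with second moment $\int|\nabla\Psi|^2$. It is invariant under right multiplication by orthogonal matrices. Its characteristic function is the autocorrelation of $\Psi$, which vanishes for $\|W\|_{\rm op}\ge10\sqrt b$.

Let $A$ consist of $jM$ independent blocks with this density, each divided by $\sqrt d$. Then

$$\mathbb E|Ay|^2\le3|y|^2.\tag{6.1}$$

Moreover, $\mathbb E\,e^{i\langle W,A\rangle}=0$ unless every block of $W$ has operator norm below $10\sqrt{bd}$.

*The lattice.* Put $\rho=100\sqrt{jbd}$. By the Minkowski–Hlawka theorem [4], there is a lattice $\mathcal L^*\subset\mathbb R^d$ with minimal distance at least $\rho$ and determinant at most $\omega_d\rho^d$. Let

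$$\mathcal L=\{z:\langle\lambda,z\rangle\in2\pi\mathbb Z\text{ for all }\lambda\in\mathcal L^*\},$$

and let $\theta$ be uniform on $\mathbb R^d/\mathcal L$ and independent of $A$. Put $s=d/(2e\rho)$, so that $c/\sqrt j\le s\le1$. Since $\omega_d^2\le(2\pi e/d)^d$, for every $z$ we have

$$\mathbb P\big(\operatorname{dist}(z,\theta+\mathcal L)\le s\big)\le\frac{\omega_ds^d}{\det\mathcal L}\le\omega_d^2\Big(\frac{s\rho}{2\pi}\Big)^d\le\frac12.\tag{6.2}$$

Suppose that $y$ does not see $v$. Let $\lambda\in\mathcal L^*\setminus\{0\}$ and $\nu\in\mathbb R^d$. Some block of $\lambda v^T-\nu y^T$ has operator norm at least $10\sqrt{bd}$, since otherwise multiplication by $\lambda^T/|\lambda|^2$ would show that $y$ sees $v$. Thus $\mathbb E\,e^{i\langle\lambda,Av\rangle-i\langle\nu,Ay\rangle}=0$. By uniqueness of Fourier transforms,

$$(Ay,\ Av\bmod\mathcal L)\ \text{ has the same law as }\ (Ay,\theta).\tag{6.3}$$

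*The instances.* Let $K_\theta\subset\mathbb R^{d+1}$ be the closed convex hull of the unit vectors $\pm(1,z)/\sqrt{1+|z|^2}$, $z\in\theta+\mathcal L$. Define convex sets $D_0$ and $D_v$ by their support functions

$$h_0(y_0,y)=\mathbb E\,h_{K_\theta}(y_0,Ay),\qquad h_v(y_0,y)=\mathbb E\,h_{K_{Av}}(y_0,Ay).$$

They have order $r$. For $r=1$ this uses the fact that centrally symmetric planar convex sets are zonoids. By (6.1) they lie in $2\mathbb B$. By (6.3), $h_v(y_0,y)=h_0(y_0,y)$ whenever $y$ does not see $v$.

Put $\alpha(t)=(1+t^2)/2$, and let $f=\Phi^*$, where

$$\Phi(y_0,y)=\mathbb E\sqrt{\alpha(y_0)^2+|Ay|^2}+(y_0-1)^2+\operatorname{dist}(y,\mathbb B)^2.$$

The function $\Phi$ is convex and grows quadratically. The second derivative of the square root in a direction $(t,z)$ is at most $(y_0^2t^2+|Az|^2)/\alpha(y_0)+t^2\le3t^2+2|Az|^2$. By (6.1), $\nabla\Phi$ is therefore 8-Lipschitz. So $f$ is finite and $\frac18$-strongly convex, and $f^*=\Phi$.

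If $|x|\le2$ and $p\in\partial f(x)$, then $\Phi(p)\le\Phi(0)+2|p|$, whence $|p|\le C$. Normalizing these instances thus changes values only by an absolute factor.

*The gap.* We have $h_v(1,v)=\mathbb E\sqrt{1+|Av|^2}=\Phi(1,v)$. By Lemma 2.3, $\operatorname{opt}(D_v)\ge0$.

Since $\alpha(t)\ge|t|$, we have $h_0-\Phi\le-1/4$ unless $|y_0-1|\le1/2$ and $|y|\le3/2$. In that region put $z=Ay/y_0$. By (6.1) and (6.2), with probability at least $1/4$ both $|z|\le8$ and $\operatorname{dist}(z,\theta+\mathcal L)>s$. On this event, for each $z'\in\theta+\mathcal L$, the squared sine of the angle between $(1,z)$ and $(1,z')$ is at least

$$\frac{|z-z'|^2}{(1+|z|^2)(1+|z'|^2)}\ge cs^2.$$

Then $h_{K_\theta}(y_0,Ay)\le\sqrt{y_0^2+|Ay|^2}-cs^2$. Consequently

$$h_0-\Phi\le-c/j\quad\text{everywhere}.\tag{6.4}$$

*The calls.* If $y$ does not see $v$, then $D_v$ and $D_0$ have the same maximizers in the direction $(y_0,y)$. For $y\ne0$ this holds because their support functions agree near that point. For $y=0$, a uniform coset of $\mathcal L$ almost surely has a unique shortest vector, so both support functions are differentiable at $(y_0,0)$. Their derivatives agree in an open cone of directions, and hence their gradients agree.

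Let each call return the lexicographically first maximizer. Fix the random choices of a method that makes at most $q$ calls, and run it on $D_0$. Let $x$ be the output and choose $p\in\partial f(x)$. The calls and $p$ together see at most $q+1$ elements of $\mathcal V$.

For any other $v$, the run on $D_v$ is identical. If its output $x$ belongs to $D_v$, then by (6.4)

$$f(x)=\langle x,p\rangle-\Phi(p)\le h_v(p)-\Phi(p)=h_0(p)-\Phi(p)\le-c/j.$$

Take $j=\lfloor c_3/\delta\rfloor$ with a small absolute $c_3\le1/8$. Then $x$ is not a $\delta$-solution of the normalized instance. Averaging over $v$ and the random choices gives $q+1\ge\frac23(M2^d)^j$.

Finally take $M=\lfloor(n-1)/(jb)\rfloor$. Since $b\le2r$, we have $M\ge\delta n/r\ge1$. Embed the sets in $\mathbb R^n$ and add to $f$ half the squared norm of the unused coordinates. As $d\ge r/2$, the theorem follows. $\square$

**COROLLARY 6.2.** *Let $1\le r_n\le n$ and $0<\delta_n\le\delta_0/2$. Then $Q(n,r_n,\delta_n)=e^{o(n)}$ if and only if $r_n=o(\delta_nn)$.*

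**PROOF.** Sufficiency follows from (4.3). For necessity, if $\delta_n\ge r_n/n$, Theorem 6.1 gives $\log Q\ge cr_n/\delta_n$. Otherwise apply it with $r'=\min(r_n,\lfloor\delta_0n\rfloor)$ and $\delta'=r'/n$. For large $n$ we have $\delta'\ge\delta_n$, so monotonicity gives $\log Q\ge cn$. $\square$

**7. Recovery of the feasible set.** In this section we assume neither strong convexity nor any bound on the size of $D$. Let $w(y)=h(y)+h(-y)$ be the width function. The first lemma is an algorithmic form of the classical $\ell$-position of Lewis, Figiel, Tomczak-Jaegermann and Pisier; see [16, Chapters 2 and 3].

**LEMMA 7.1.** *With a number of calls polynomial in $n$, and with probability at least $9/10$, one can find either a hyperplane containing $D$ or linear coordinates in which*

$$\mathbb E\,w(g)\le1,\qquad\mathbb E\max_{w(y)\le1}\langle g,y\rangle\le W:=Cn\log(n+1).\tag{7.1}$$

**PROOF.** For $i=1,\dots,n$ choose $y_i\ne0$ orthogonal to $d_1,\dots,d_{i-1}$, and put $d_i=x(y_i)-x(-y_i)$. If some $w(y_i)$ vanishes, we have the hyperplane. Otherwise the $d_i$ form a basis. Pairing with $y_i$ shows that every $\sum t_id_i\in D-D$ satisfies $|t_i|\le1+\sum_{j>i}|t_j|$. In this basis, therefore, $\|y\|_\infty\le w(y)\le2^n\|y\|_\infty$.

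The function $\ell(T)=\mathbb E\,w(Tg)$ is a norm on $n\times n$ matrices, invariant under right multiplication by orthogonal matrices. The map $y\mapsto w(Ty)$ is $\sqrt{\pi/2}\,\ell(T)$-Lipschitz. By Gaussian concentration and a net in the unit sphere of $\ell$, an empirical mean $\hat\ell$ over polynomially many samples satisfies $|\hat\ell-\ell|\le\ell/(2n)$ everywhere, with probability at least $9/10$.

Values and subgradients of $\hat\ell$ cost polynomially many calls. In polynomially many steps, the ellipsoid method [14] maximizes $\det T$ within a factor $2$ over the positive semidefinite matrices with $\hat\ell(T)\le1$. After rescaling and changing coordinates, we have $\ell(I)\le1$ and $|\det T|\le C\ell(T)^n$ for all $T$.

Let $\ell(T)\le1$, and write $T=PO$ with $P$ positive semidefinite and $O$ orthogonal. Then

$$1+\frac{\operatorname{tr}T}n\le\det\Big(I+\frac Pn\Big)\le C\Big(1+\frac1n\Big)^n,$$

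so $\operatorname{tr}T\le Cn$. Pisier's $K$-convexity estimate [16] states that, for any norm $w$ on $\mathbb R^n$,

$$\mathbb E\max_{w(y)\le1}\langle g,y\rangle\le C\log(n+1)\sup_{\ell(T)\le1}\operatorname{tr}T.$$

This proves (7.1). $\square$

**THEOREM 7.2.** *Let $D$ have order $r$ and let $0<\varepsilon\le1/8$. There is a randomized method that makes at most*

$$\exp\Big(Cr^{1/3}\big(n\log(n+1)/\varepsilon\big)^{2/3}\Big)$$

*calls and, with probability at least $2/3$, finds a function $\tilde h$ such that*

$$|\tilde h(y)-h(y)|\le\varepsilon\,w(y)\quad\text{for all }y\in\mathbb R^n.\tag{7.2}$$

**PROOF.** The statement is affine invariant. Passing to hyperplanes when necessary, we may assume that $0\in D$ and that (7.1) holds with $W\ge n$. Then $\mathbb E\,h(g)\le1/2$, and $h$ is 2-Lipschitz by (2.2). Put

$$E=r^{1/3}(W/\varepsilon)^{2/3},\qquad m=\big\lceil(W/(\varepsilon r))^{2/3}\big\rceil,\qquad\beta=m\sqrt r/7.$$

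Then $k\le4E$ and $(W/(\varepsilon\beta))^2\le49E$.

We first approximate $h$ on one ball $y^0+\rho\mathbb B$. By (3.1) and subadditivity of $h$, the middle term of (3.2) is within $3\rho/(7\beta)$ of $h$. Apply Lemma 3.2 to

$$H(z)=\frac{h(y^0+\rho z)-h(y^0)}{2\rho}$$

with $\eta=1/(7\beta)$, on an $\eta$-net of $\mathbb B$. Extend the resulting estimate of $h$ by taking its value at the nearest net point. Sampling and extension each add an error of at most $2\rho/(7\beta)$. So $e^{CE}\log(2/\kappa)$ calls give $h$ within $\rho/\beta$ on the whole ball, with failure probability at most $\kappa$.

Let $K=\{y:w(y)\le1\}$. By (7.1), $K\subset2W\mathbb B$. By Sudakov's inequality [16], a $t$-separated subset of $\lambda K$ has at most $\exp(C(\lambda W/t)^2)$ points.

Put $\rho_i=2^{1-i}W$, and let $i_*\ge0$ be the first index with $\rho_{i_*}\le\varepsilon\beta$. We construct finite sets $Y_i$ with $K\subset Y_i+\rho_i\mathbb B$, starting from $Y_0=\{0\}$.

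Given $Y_i$, approximate $h$ on all the balls $\pm y+\rho_i\mathbb B$, $y\in Y_i$. On their union $\Omega_i$ this gives a function $\hat h$ within $\rho_i/\beta$ of $h$. The function $\hat w(y)=\hat h(y)+\hat h(-y)$ is within $2\rho_i/\beta$ of $w$. Hence

$$K\subset\{y\in\Omega_i:\hat w(y)\le1+2\rho_i/\beta\}\subset(1+4\rho_i/\beta)K.$$

If $i<i_*$, let $Y_{i+1}$ be a maximal $\rho_{i+1}$-separated subset of the middle set. It has the required covering property. Since $\rho_{i+1}>\varepsilon\beta/2$,

$$\log|Y_{i+1}|\le CW^2\Big(\frac2{\varepsilon\beta}+\frac8\beta\Big)^2\le CE.$$

There are at most $CE$ levels, and so at most $e^{CE}$ balls in all. Taking $\kappa=e^{-C'E}$ makes all the approximations correct with probability at least $9/10$, at a total cost of $e^{CE}$ calls. The method stops if this budget is exceeded.

At the last level $|\hat h-h|\le\varepsilon$ on $\Omega_{i_*}\supset K$. For $y\ne0$, choose $t>0$ with $ty\in\Omega_{i_*}$ and $\hat w(ty)\ge1-2\varepsilon$. The value $t=1/w(y)$ shows that this is possible. For any such $t$ we have $w(ty)\ge1/2$, so $\tilde h(y)=\hat h(ty)/t$ has error at most $2\varepsilon w(y)$. Put $\tilde h(0)=0$ and replace $\varepsilon$ by $\varepsilon/2$. $\square$

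**COROLLARY 7.3.** *Suppose that (7.2) holds with $\varepsilon\le1/8$. For any convex $f:\mathbb R^n\to\mathbb R$, one more call gives $\hat x\in D$ such that $f(\hat x)\ge f(x)$ whenever $x+4\varepsilon(D-D)\subset\operatorname{conv}D$. In particular, for a zonoid, $f(\hat x)$ is at least the maximum of $f$ over the copy of $D$ shrunk by the factor $1-8\varepsilon$ about its center.*

**PROOF.** The function $h^-(y)=\tilde h(y)-2\varepsilon(\tilde h(y)+\tilde h(-y))$ satisfies $h-4\varepsilon w\le h^-\le h$. So the known compact set

$$D^-=\{x:\langle y,x\rangle\le h^-(y)\text{ for all }y\}$$

lies in $\operatorname{conv}D$ and contains all the points $x$ in the statement. If it is empty, any point of $D$ will do. Otherwise let $x'$ maximize $f$ on $D^-$, choose $y\in\partial f(x')$, and put $\hat x=x(y)$, using an arbitrary call if $y=0$. Then $f(\hat x)\ge f(x')+\langle y,\hat x-x'\rangle\ge f(x')$. $\square$

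**8. Nonconvex optimal control problem.** We return to the problem of [10]:

$$J(u)=\varphi(x(t_1))\to\max,\tag{8.1}$$

$$\dot x=A(t)x+B(t)u+F(t),\qquad x(t_0)=x^0\in\mathbb R^n,\qquad u(t)\in U.\tag{8.2}$$

We assume that the coefficients are integrable and that $U=U_1\times\dots\times U_p$, where each $U_i$ is compact and has affine dimension at most $r\le n$. A system with $r$ inputs is the case $p=1$. If $U$ is a box, then $r=1$ for any number of inputs.

The reachable set $D$ is convex and compact. A call at $y$ is the linearized control problem of [10]. It consists of solving

$$\dot\psi=-A(t)^T\psi,\qquad\psi(t_1)=y,$$

maximizing $\langle\psi(t),B(t)u\rangle$ over $U$ at each time, and integrating (8.2) with the resulting control.

**THEOREM 8.1.** *Let $\varphi$ be $\mu$-strongly convex, with subgradients of norm at most $L$ on $D$, and let $0<\varepsilon\le L^2/\mu$. After solving at most*

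$$\exp\Big(CL\sqrt{\frac{nr}{\mu\varepsilon}}\Big)$$

*linearized control problems, Algorithm 4.1 yields an admissible control $\hat u$ with $\mathbb E\,J(\hat u)\ge\max_uJ(u)-\varepsilon$. For an arbitrary convex $\varphi$, Theorem 7.2 and Corollary 7.3 apply to $D$.*

**PROOF.** Split $B=(B_1,\dots,B_p)$ according to the factors of $U$. Differentiating $\langle\psi,x\rangle$ gives

$$h(y)=\langle\psi(t_0),x^0\rangle+\int_{t_0}^{t_1}\Big(\langle\psi,F\rangle+\sum_i\max_{u_i\in U_i}\langle\psi,B_iu_i\rangle\Big)dt.$$

Since $\psi(t)$ is linear in $y$, each maximum is the support function of a linear image of $U_i$. Hence $D$ has order $r$. Apply Theorem 4.2 to the normalized pair with $\delta=\mu\varepsilon/L^2$. The last call supplies the control $\hat u$. $\square$

**NOTE.** The horizon and the coefficients enter this bound only through $L$. The hard sets in Theorem 5.2, and those in Theorem 6.1 for $r=1$, are centered zonoids. They are therefore reachable sets of single-input systems $\dot x=b(t)u$, $|u|\le1$, where $b$ is bounded and measurable but not necessarily piecewise continuous. For general $r$, the construction in Theorem 6.1 corresponds to a control set that varies with time.

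**9. Conclusions.** We have measured the cost of global convex maximization by the number of linear problems solved.

(1) For strongly convex functions on sets of order $r$, a randomized method needs only $\exp(O(\sqrt{nr/\delta}))$ linear problems. For fixed $r$ and $1/n\le\delta\le\delta_0$, this exponent has the optimal order for determining the optimal value from a preassigned family.

(2) For adaptive methods and $\delta\le\delta_0/2$, the complexity is subexponential exactly when $r=o(\delta n)$.

(3) For fixed $r$ and fixed accuracy, a reachable set can be recovered from subexponentially many linearized control problems. Each convex terminal functional then costs one further problem.

(4) The exact adaptive complexity at fixed accuracy remains open. For fixed $r$ and small fixed $\delta$, our bounds place it between $n^{c/\delta}$ and $\exp(C\sqrt{nr/\delta})$ for large $n$.
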